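# Endemic Equilibria of a Coupled SIS Epidemic Model with Polar Opinion Dynamics: Existence, an Optimal Gain Bound for Global Stability, and Oscillations

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the discrete-time SIS model with polar opinions of Xu, Masada, and Ishii on strongly connected networks. We prove that an endemic equilibrium exists if and only if the maximal reproduction number satisfies $R_{\max}>1$, which settles the case they left open. We show that their global stability theorem is false: its hypotheses allow bistability, and also sustained oscillations from almost every initial state. We then prove a corrected theorem. Their condition on infection rates, together with an explicit loop gain of at most one, implies global stability. Their condition on opinions is not needed, and the constant one cannot be increased. Finally, suppose that $R_{\max}>1$ and that all communities have the same recovery rate, in-degree, and total infection rate. Then global stability holds on all networks if $R_{\min}\ge1-\delta_{\min}$, where $R_{\min}$ is the minimal reproduction number and $\delta_{\min}$ the minimal recovery rate. This bound cannot be lowered. In the same class, the endemic equilibrium is unique on all networks if and only if $R_{\min}+R_{\max}\ge2-\delta_{\min}$.

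## I. Introduction

The long-run behavior of a networked SIS epidemic with fixed rates is simple. Above the epidemic threshold, one endemic equilibrium attracts every outbreak. This is classical in continuous time [2], and it holds in discrete time under a step-size restriction [3]. When communities change their behavior according to their opinions, however, the rates become part of a feedback loop.

Several models describe this loop. Lin et al. [4] couple an SIS process with DeGroot averaging. She et al. [5] allow antagonistic opinions. They obtain an endemic equilibrium when the disease is supercritical even at maximal concern, and leave attractivity and limit cycles open. Samadi et al. [6] prove a similar existence result for homogeneous networks with higher-order contagion. In other behavioral models the endemic state can be unstable. Bizyaeva et al. [7] show that a uniform equilibrium on regular graphs can lose stability, and Achterberg et al. [8] report limit cycles for two communities.

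The closest work is that of Xu, Masada, and Ishii [1], who use the polar opinion dynamics of [9]. They prove that an endemic equilibrium exists when $R_{\min}>1$, and their Theorem 2 asserts its global stability under two mild conditions. They ask whether the equilibrium exists when $R_{\min}\le1<R_{\max}$, and whether the model can oscillate.

We make three contributions for the model of [1]. First, we prove existence and uniform persistence whenever $R_{\max}>1$ (Theorem 1), and uniqueness for up to three communities, but not for four (Proposition 1, Corollary 2). Second, we disprove [1, Theorem 2], already for two communities (Theorem 4), and replace it by a theorem with a gain bound whose constant is optimal (Theorem 2, Corollary 2). Third, for homogeneous communities, we find the best lower bound on $R_{\min}$ that guarantees global stability on all networks, and the exact threshold for uniqueness on all networks (Theorem 3).

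Section II states the model and the problem. Section III contains the existence, uniqueness, and stability results. Section IV gives oscillating examples, and Section V concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$, $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the maximum norm, and $\mathbf 1$ for the all-one vector. Vector inequalities are entrywise. A superscript $+$ denotes the value at the next step.

## II. Preliminaries and Problem Formulation

### A. Coupled SIS-Opinion Model

There are $n\ge2$ communities. Community $i$ has an infected fraction $x_i\in[0,1]$ and an opinion $z_i\in[0,1]$ on the severity of the disease. Its in-neighbors in the physical network form the set $\mathcal N_i$, which may contain $i$. This network has 0–1 adjacency matrix $A$ and infection matrix $B=[\beta_{ij}]$, with $\beta_{ij}=0$ for $j\notin\mathcal N_i$. The social network has a row-stochastic matrix $W=[w_{ij}]$.

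At opinion level $\zeta$, the recovery and infection rates are
$$\hat\delta_i(\zeta)=(1-\zeta)\delta_{\min}+\zeta\delta_i,\qquad \hat\beta_{ij}(\zeta)=(1-\zeta)\beta_{ij}+\zeta\beta_{\min}\quad(j\in\mathcal N_i).$$
The model of [1] is the map $\Phi:(x,z)\mapsto(x^+,z^+)$ given by
$$x_i^+=(1-\hat\delta_i(z_i))x_i+(1-x_i)\sum_{j\in\mathcal N_i}\hat\beta_{ij}(z_i)x_j,\tag{1}$$
$$z_i^+=\theta_ix_i+(1-\theta_i)f_i(z),\qquad f_i(z)=z_i+(1-z_i)([Wz]_i-z_i).\tag{2}$$
We keep the standing assumptions of [1] throughout.

**Assumption 1.** Both networks are strongly connected. For all $i\in[n]$ and $j\in\mathcal N_i$, we have $0<\delta_{\min}\le\delta_i\le1$, $0<\beta_{\min}\le\beta_{ij}$, $\sum_j\beta_{ij}\le1$, and $\theta_i,w_{ii}\in(0,1)$.

The extreme reproduction numbers are
$$R_{\max}=\rho((1-\delta_{\min})I+B),\qquad R_{\min}=\rho(I-\operatorname{diag}\{\delta_i\}+\beta_{\min}A).$$

### B. Problem of Interest

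An equilibrium $(x^*,z^*)$ is *endemic* if $x^*\ne0$. Put $\ell_i=z_i^*-[Wz^*]_i$. Theorem 2 of [1] asserts that $x(k)\to x^*$ whenever $x(0)\neq0$, provided that
$$\sum_{j\in\mathcal N_i}\beta_{ij}x_j^*\le x_i^*,\qquad i\in[n].\tag{3}$$
It also asserts that $z(k)\to z^*$ if, in addition,
$$-2w_{ii}-\frac{\theta_i}{1-\theta_i}<\ell_i<\frac{\theta_i}{1-\theta_i},\qquad i\in[n].\tag{4}$$
The proof uses the equilibrium equation for $x^*$ with $z_i(k)$ in place of $z_i^*$ [1, eq. (21)]. This removes the effect of opinion errors on infections. Our aim is to determine what holds when that effect is retained.

Let $\Xi$ be the set of states in $[0,1]^{2n}$ with $x\ne0$. If all $\delta_i=1$, we remove from $\Xi$ the single state $(\mathbf 1,\mathbf 1)$, for which $x^+=0$.

**Definition 1.** An endemic equilibrium is *locally stable* if its Jacobian has spectral radius less than one. It is *globally stable* if it also attracts every trajectory starting in $\Xi$.

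A globally stable equilibrium is thus the only endemic one, and each trajectory in $\Xi$ converges to it exponentially.

## III. Main Results

### A. Well-Posedness

The cube $[0,1]^{2n}$ is invariant. Indeed, (1) is a convex combination of two numbers in $[0,1]$, and $f_i(z)$ is a convex combination of $z_i$ and $[Wz]_i$. We also need a uniform spreading estimate.

**Lemma 1.** Let $R_{\max}>1$. Then $\Xi$ is positively invariant, and there is $\tau\in(0,1)$ such that every trajectory satisfies
$$x_i(k+1)\ge\tau x_j(k),\qquad j\in\mathcal N_i\cup\{i\},\quad k\ge2.\tag{5}$$
Every endemic equilibrium lies in $(0,1)^{2n}$.

*Proof.* Since $\rho(B)\le1$, we have $\delta_{\min}<1$. If $x_i=1$, then $x_i^+<1$. If $z_i^+=1$, then $x_i=z_i=1$, because $w_{ii}>0$. Thus $x_i^+=z_i^+=1$ is impossible, and $z_i(k)<1$ for $k\ge2$. By compactness, $1-z_i(k)\ge\tau_0$ for $k\ge2$, with $\tau_0>0$ independent of the trajectory.

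Now $1-\hat\delta_i(z_i)\ge(1-\delta_{\min})(1-z_i)$. With $\tau=\min\{(1-\delta_{\min})\tau_0,\beta_{\min}\}$, we obtain $x_i^+\ge\tau(x_i+(1-x_i)x_j)$ for $j\in\mathcal N_i$ and $k\ge2$. This gives (5).

Suppose that $x\ne0$ and $x^+=0$. Then $x_i=1$ whenever some in-neighbor of $i$ is infected, so $x=\mathbf 1$ by strong connectivity. Hence $\hat\delta_i(z_i)=1$ for all $i$, which forces $z=\mathbf 1$ and all $\delta_i=1$. This is the excluded state, and it has no preimage. So $\Xi$ is invariant.

The last claim follows from the first paragraph, from (5), and from $z_i^*\ge\theta_ix_i^*$. ∎

### B. Existence and Uniqueness of Endemic Equilibria

The hypothesis $R_{\min}>1$ in [1, Proposition 3] can be removed, because concern fades while infections are rare. The proof below is a persistence argument of standard type [10].

**Theorem 1.** An endemic equilibrium exists if and only if $R_{\max}>1$. In that case there is $\epsilon_0>0$ such that every trajectory in $\Xi$ eventually stays in $[\epsilon_0,1]^{2n}$.

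*Proof.* At an endemic equilibrium, $x_i^*=0$ would force $x_j^*=0$ for all $j\in\mathcal N_i$. Hence $x^*>0$. Then (1) gives $x^*<((1-\delta_{\min})I+B)x^*$, so $R_{\max}>1$.

Conversely, let $R_{\max}>1$. Let $v>0$ be the left Perron vector of $(1-\delta_{\min})I+B$, with $v^\top\mathbf 1=1$. We can write $x^+=K(x,z)x$, where $K$ is continuous and $K(0,0)=(1-\delta_{\min})I+B$. Hence there are $\varrho>1$ and $r\in(0,1)$ such that
$$v^\top x^+\ge\varrho\,v^\top x\quad\text{whenever }\|x\|\le r,\ \|z\|\le2r.\tag{6}$$
Moreover, (2) gives
$$z_i^+\le\theta_ix_i+(1-\theta_i)\|z\|.\tag{7}$$

For $t\in(0,1)$, Brouwer's theorem gives a fixed point of $(x,z)\mapsto((1-t)x^++t\mathbf 1,z^+)$ in the cube. It satisfies $x>0$ and $x\ge x^+$, and $\|z\|\le\|x\|$ by (7). Therefore (6) forces $\|x\|>r$. Any accumulation point of these fixed points as $t\to0$ is an endemic equilibrium.

For persistence, put $\theta_{\min}=\min_i\theta_i$ and choose $T$ with $(1-\theta_{\min})^T\le r$. By (7), the positive part of $\|z\|-r$ shrinks by the factor $1-\theta_{\min}$ at each step with $\|x\|\le r$. In a run of such steps, (6) therefore applies to all but the first $T$. Since $x(k)\neq0$, no run is infinite.

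For large $k$, let $k_0\in[2,k]$ be the last time with $\|x(k_0)\|>r$. Between $k_0$ and $k$, the quantity $v^\top x$ loses at most a factor $\tau$ in each of the first $T+1$ steps, and afterwards it increases. Thus
$$\|x(k)\|\ge v^\top x(k)\ge\tau^{T+1}r\min_iv_i.$$
Finally, $x_i(k+n)\ge\tau^n\|x(k)\|$ by (5) and strong connectivity, and $z_i(k+1)\ge\theta_ix_i(k)$. ∎

Fix an endemic equilibrium and define
$$\lambda_i(\zeta)=\sum_{j\in\mathcal N_i}\hat\beta_{ij}(\zeta)x_j^*,\qquad c_i=(\delta_i-\delta_{\min})x_i^*+(1-x_i^*)(\lambda_i(0)-\lambda_i(1))\ge0.$$
The number $c_i$ measures how strongly community $i$ responds to a change of opinion. The equilibrium equations give
$$(1-x_i^*)\lambda_i(\zeta)-x_i^*\hat\delta_i(\zeta)=-c_i(\zeta-z_i^*)\quad\text{for all }\zeta,\tag{8}$$
$$(1-\theta_i)\ell_i=\theta_i\frac{x_i^*-z_i^*}{1-z_i^*},\qquad 1-(1-\theta_i)(1+\ell_i)=\theta_i\frac{1-x_i^*}{1-z_i^*}.\tag{9}$$

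**Lemma 2.** Put $u_i=x_i/x_i^*-1$, $e=z-z^*$, and
$$h_i=\frac{\lambda_i(z_i)}{x_i^*},\qquad p_{ij}=\frac{\hat\beta_{ij}(z_i)x_j^*}{\lambda_i(z_i)},\qquad g_i=-\frac{c_ie_i}{x_i^*\lambda_i(z_i)}.$$
Then $\sum_{j\in\mathcal N_i}p_{ij}=1$, and
$$u_i^+=(1-h_i)u_i+h_i(1-x_i)\sum_{j\in\mathcal N_i}p_{ij}u_j+h_ix_ig_i,\tag{10}$$
$$e_i^+=\theta_ix_i^*u_i+(1-\theta_i)\big[(z_i+\ell_i)e_i+(1-z_i)[We]_i\big].\tag{11}$$

*Proof.* By (8), $\hat\delta_i(z_i)=h_i(1-x_i^*(1+g_i))$. Substituting this in (1) and dividing by $x_i^*$ gives (10). Since $f_i(z)=z_i^2+(1-z_i)[Wz]_i$, the bracket in (11) equals $f_i(z)-f_i(z^*)$. ∎

The term $g_i$ is the feedback omitted in [1]. Its sign alone yields a uniqueness result.

**Proposition 1.** If $n\le3$, there is at most one endemic equilibrium.

*Proof.* Apply Lemma 2 at a second endemic equilibrium. At an index maximizing $u$, (10) gives $u_i\le g_i$. So $u_i>0$ implies $e_i<0$ there. At an index maximizing $e$, (11) and (9) give $(1-x_i^*)e_i/(1-z_i^*)\le x_i^*u_i$. So $e_i>0$ implies $u_i>0$ there. The reverse inequalities hold at minimizing indices.

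Consequently,
$$\max u>0\ \Rightarrow\ \min e<0\ \Rightarrow\ \min u<0\ \Rightarrow\ \max e>0\ \Rightarrow\ \max u>0.$$
The four implications use communities at which $(u_i,e_i)$ has signs $(+,-)$, $(-,-)$, $(-,+)$, and $(+,+)$, respectively. Thus $(u,e)\ne0$ requires $n\ge4$. ∎

### C. Stability Analysis of Endemic Equilibria

Define the *loop gain* of an endemic equilibrium by
$$\Gamma=\kappa\max_i\frac{c_i}{x_i^*\lambda_i(1)},\qquad\kappa=\max_i\frac{x_i^*(1-z_i^*)}{1-x_i^*}.$$
The factor $\kappa$ bounds the effect of infections on opinions. The other factor bounds the effect of opinions on infections.

**Theorem 2.** Let $R_{\max}>1$, and let $(x^*,z^*)$ be an endemic equilibrium satisfying (3). It is globally stable if either of the following conditions holds.

(a) $\Gamma\le1$.

(b) $w_{ii}+\ell_i\ge0$ for all $i$, and there are $q\in\mathbb R^n$ with $q>0$ and $\nu\ge0$ such that, for all $i\in[n]$ and $\zeta\in\{0,1\}$,
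$$\theta_ix_i^*+(1-\theta_i)\big[(\zeta+\ell_i)q_i+(1-\zeta)[Wq]_i\big]\le q_i,\tag{12}$$
$$c_i\big(q_i-\nu(\zeta-z_i^*)\big)\le x_i^*\lambda_i(\zeta).\tag{13}$$

*Proof.* In case (a), take $q=\kappa\mathbf 1$ and $\nu=0$. Then (12) follows from (9), and (13) follows from $\lambda_i(1)\le\lambda_i(0)$. Both inequalities are affine in $\zeta$, so in either case they hold for all $\zeta\in[0,1]$.

Put $\eta_i=e_i/q_i$, and define
$$\psi(s)=\begin{cases}s,&s\ge0,\\ |s|/(1+\nu|s|),&s<0,\end{cases}\qquad V=\max_i\max\{\psi(u_i),\psi(\eta_i)\}.$$
The function $\psi$ is continuous, strictly decreasing for $s\le0$, and strictly increasing for $s\ge0$. It therefore has the following property.

(P) If $s$ is a convex combination of numbers $s_j$ with $\psi(s_j)\le V$, then $\psi(s)\le V$. Equality forces $s_j=s$ for every $j$ with positive weight.

In Steps 1 and 2, we consider a state with $x,z>0$ and $V>0$.

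*Step 1: Infections.* Inequality (13) at $\zeta=z_i$ gives $|g_i|(1-\nu\eta_i)\le|\eta_i|$. Also $g_i\eta_i\le0$. If $\eta_i<0$, these relations give $0\le g_i\le\psi(\eta_i)$. If $\eta_i\ge0$, they give $g_i\le0$ and $|g_i|\le\eta_i(1+\nu|g_i|)$. In both cases,
$$\psi(g_i)\le\psi(\eta_i).\tag{14}$$
By (3), $h_i\in(0,1]$. Hence (10) is a convex combination in which $g_i$ has positive weight. By (P), $\psi(u_i^+)\le V$, and equality forces $g_i=u_i^+$.

*Step 2: Opinions.* We claim that $\psi(\eta_i^+)\le V$, and that equality forces $u_i=\eta_i=\eta_i^+$. Put $\omega_i=z_i+\ell_i+(1-z_i)w_{ii}$. Then (11) reads
$$\eta_i^+=\frac{\theta_ix_i^*}{q_i}u_i+(1-\theta_i)\omega_i\eta_i+(1-\theta_i)(1-z_i)\sum_{j\ne i}\frac{w_{ij}q_j}{q_i}\eta_j.$$
By (12), the coefficients sum to at most one. If $\omega_i>0$, then $\eta_i^+$ is a convex combination of $u_i$, the $\eta_j$, and $0$, and the claim follows from (P). This covers case (b), since $\omega_i=w_{ii}+\ell_i+z_i(1-w_{ii})$.

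It remains to treat $\omega_i\le0$ in case (a), where $\psi=|\cdot|$. We show that $|\eta_i^+|<V$. Put $D=-\ell_i$, so that $0<z_i\le D<1-z_i^*$.

At an index $j$ maximizing $z^*$ we have $\ell_j\ge0$, so $x_j^*\ge z_j^*$ by (9). It follows that $\kappa\ge\max_jz_j^*$. Since $D>0$, (9) then gives $x_i^*<z_i^*\le\kappa$. The bracket in (11) is
$$F=f_i(z)-f_i(z^*)=(z_i-D)e_i+(1-z_i)[We]_i,$$
and it satisfies $|F|\le(1+D-2z_i)\|e\|$.

Suppose first that $z_i^*<1/2$. Then (9) gives
$$(1-\theta_i)D<\theta_i(1-x_i^*/z_i^*)\le\theta_i(1-x_i^*/\kappa).$$
Therefore $|\eta_i^+|\le[\theta_ix_i^*/\kappa+(1-\theta_i)(1+D)]V<V$.

Suppose next that $z_i^*\ge1/2$. We check that $|F|\le\|e\|$. This is clear if $z_i\ge D/2$. Otherwise $-e_i>(1-D)/2>0$. Then $(z_i-D)e_i\ge0$, so $F\ge-\|e\|$. On the other side,
$$F\le1-f_i(z^*)=(1-z_i^*)(1-D)<\|e\|.$$
Therefore $|\eta_i^+|\le(\theta_ix_i^*/\kappa+1-\theta_i)V<V$. This proves the claim.

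*Step 3: Convergence.* Take a trajectory in $\Xi$. By Theorem 1, it eventually stays in $[\epsilon_0,1]^{2n}$, and from then on $V$ is nonincreasing. Its limit set is compact, is mapped onto itself, and has $V$ equal to a constant $V_0$. Suppose that $V_0>0$, and choose a trajectory in the limit set that is defined for all integers $k$.

Assume that $s=\eta_i(k)$ satisfies $\psi(s)=V_0$. Two applications of Step 2 give $u_i(k-1)=s$ and $\eta_i(k-2)=s$. Step 1 then gives $g_i(k-2)=s$. This contradicts $g_i\eta_i\le0$.

Thus $\psi(\eta_i(k))<V_0$ for all $i$ and $k$. By (14) and Step 1, also $\psi(u_i(k))<V_0$ for all $i$ and $k$, which contradicts $V=V_0$. Hence $V_0=0$, and the trajectory converges to $(x^*,z^*)$.

*Step 4: Local stability.* Equations (10) and (11) express $(u^+,\eta^+)$ as a matrix, continuous in $(x,z)$, times $(u,\eta)$. The linearization is therefore obtained by freezing the coefficients at the equilibrium.

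For this linear system, take $\psi=|\cdot|$. Inequality (13) at $\zeta=z_i^*$ gives (14). If $\omega_i\le0$, then $z_i^*\le D<1-z_i^*$, so only the subcase $z_i^*<1/2$ occurs. That subcase used only the values of the coefficients. Steps 1–3 thus apply and show that every solution of the linear system tends to zero. Its spectral radius is less than one. ∎

**Remark 1.** Case (a) does not require (4). When the rates do not depend on opinions, the step in [1] discussed in Section II-B is valid; in that situation $c_i=0$, so case (a) applies. Case (b) is a linear feasibility problem in $(q,\nu)$. Its first requirement holds if all $w_{ii}\ge1/2$ or if $z^*$ is a consensus.

The proof draws on the small-gain principle for negative feedback [11] and on the convex-hull argument for consensus [12]. The function $\psi$ adapts Cull's idea of enveloping a scalar map by a linear fractional involution [13].

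The theorem also gives a test for heterogeneous communities that requires neither the equilibrium nor the social network. Put
$$\underline r=\min_i\frac{|\mathcal N_i|\beta_{\min}}{\delta_i},\qquad\bar r=\max_i\frac{\sum_j\beta_{ij}}{\delta_{\min}},\qquad\Lambda=\max_{i,\,j\in\mathcal N_i}\frac{\delta_i\beta_{ij}}{\delta_{\min}\beta_{\min}}.$$

**Corollary 1.** Suppose that $\underline r>1$, $(\Lambda+\bar r)\delta_{\min}\le1$, and $(\Lambda-1)(\bar r-1)\le\underline r(\underline r-1)$. Then there is a globally stable endemic equilibrium for all admissible $W$ and $\theta_i$.

*Proof.* Since $\underline r>1$, we have $R_{\max}>1$, so an endemic equilibrium exists. Evaluating (1) at the extreme entries of $x^*$ gives $1/\bar r\le1-x_i^*\le1/\underline r$ for all $i$. Evaluating (9) at the smallest entry of $z^*$ gives $\min z^*\ge\min x^*$. Hence $\kappa\le(\bar r-1)/\underline r$.

We have $\delta_i\lambda_i(0)\le\Lambda\delta_{\min}\lambda_i(1)$. Together with (8), this yields
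$$c_i=\frac{1-x_i^*}{\hat\delta_i(z_i^*)}\big(\delta_i\lambda_i(0)-\delta_{\min}\lambda_i(1)\big)\le(1-x_i^*)(\Lambda-1)\lambda_i(1).$$
Thus $\Gamma\le\kappa(\Lambda-1)/(\underline r-1)\le1$. Finally, (3) holds because
$$\frac{\lambda_i(0)}{x_i^*}=\lambda_i(0)\Big(1+\frac{\hat\delta_i(z_i^*)}{\lambda_i(z_i^*)}\Big)\le(\bar r+\Lambda)\delta_{\min}\le1.$$
Theorem 2(a) applies. ∎

### D. Sharp Thresholds for Homogeneous Communities

Call the model *homogeneous* if $\delta_i=\delta$, $|\mathcal N_i|=d$, and $\sum_j\beta_{ij}=b$ for all $i$. The individual $\beta_{ij}$, the social network, and the $\theta_i$ remain arbitrary, and neither network needs to be symmetric. Put $b_{\min}=d\beta_{\min}$ and $\hat b(\zeta)=(1-\zeta)b+\zeta b_{\min}$, and drop the index of $\hat\delta_i$. Then
$$R_{\max}=1-\delta_{\min}+b,\qquad R_{\min}=1-\delta+b_{\min}.$$
If $R_{\max}>1$, there is a unique $a\in(0,1)$ with $(1-a)\hat b(a)=\hat\delta(a)$. The *consensus equilibrium* $(a\mathbf 1,a\mathbf 1)$ has $\ell_i=0$ and $b\le1$, so it always satisfies (3) and (4).

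**Theorem 3.** Consider a homogeneous model with $R_{\max}>1$.

(i) If $R_{\min}\ge1-\delta_{\min}$, the consensus equilibrium is globally stable.

(ii) If $R_{\min}+R_{\max}\ge2-\delta_{\min}$, it is the only endemic equilibrium.

(iii) If $R_{\min}+R_{\max}<2-\delta_{\min}$, there is a homogeneous model with the same $\delta_{\min},\delta,b,b_{\min}$ that has two locally stable endemic equilibria besides the consensus equilibrium.

*Proof.* (i) Apply Theorem 2(b) with $q=a\mathbf 1$ and $\nu=a(b-b_{\min})/\hat b(a)$. Inequality (12) holds with equality. Since $q_i-\nu(\zeta-a)=a\hat b(\zeta)/\hat b(a)$ and $\lambda_i(\zeta)=a\hat b(\zeta)$, inequality (13) reduces to $c_i\le a\hat b(a)$. Here
$$c_i=a[\delta-\delta_{\min}+(1-a)(b-b_{\min})],\qquad\hat b(a)=b_{\min}+(1-a)(b-b_{\min}).$$
The condition is therefore $\delta-\delta_{\min}\le b_{\min}$, which is the hypothesis.

(ii) The hypothesis says that $\delta\le b+b_{\min}$. In terms of the odds $o=\zeta/(1-\zeta)$, the ratio $\hat\delta(\zeta)/\hat b(\zeta)$ is the nondecreasing function
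$$H(o)=\frac{\delta_{\min}+\delta o}{b+b_{\min}o}.$$
Take an endemic equilibrium, and let $o_-\le o_+$ be the extreme odds of its opinions. By (1), for every $i$,
$$\min x^*\le\frac{x_i^*}{1-x_i^*}H\Big(\frac{z_i^*}{1-z_i^*}\Big)\le\max x^*.$$
Choosing $i$ at the extreme entries of $x^*$ gives $\max x^*\le1-H(o_-)$ and $\min x^*\ge1-H(o_+)$.

By (9), $x_i^*\ge z_i^*$ where $z^*$ is largest, and $x_i^*\le z_i^*$ where it is smallest. Choosing these indices gives $o_+H(o_+)\le\max x^*$ and $o_-H(o_-)\ge\min x^*$. Thus
$$o_+H(o_+)+H(o_-)\le1\le o_-H(o_-)+H(o_+).$$
Eliminating first $H(o_+)$ and then $H(o_-)$, we obtain
$$(1-o_-o_+)H(o_-)\le1-o_+,\qquad(1-o_-o_+)H(o_+)\ge1-o_-.$$
Clearing denominators and subtracting gives
$$(1-o_-o_+)\,\delta\,(o_+-o_-)\ge(b+b_{\min})(o_+-o_-).$$
Since $o_->0$ and $\delta\le b+b_{\min}$, this forces $o_-=o_+$. Then $x^*=z^*$ by (9), and their common value is $a$.

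(iii) Now $\delta>b+b_{\min}$. Let $d\ge2$ and $\epsilon=1/d$. Take two groups $\mathcal C_1,\mathcal C_2$ of $d$ communities each, and two further communities $s_1,s_2$. Write $m'=3-m$. Every physical edge has weight $b/d$, and $\beta_{\min}=b_{\min}/d$.

- Each $i\in\mathcal C_m$ has physical neighbors $(\mathcal C_m\setminus\{i\})\cup\{s_{m'}\}$. It has $\theta_i=\epsilon$ and gives social weight $1/2$ to itself and to $s_{m'}$.
- Community $s_m$ has physical neighbors $\mathcal C_m$. It has $\theta=1/2$ and gives social weight $1-\epsilon$ to itself and $\epsilon/d$ to each member of $\mathcal C_m$.

This model is homogeneous and satisfies Assumption 1. The states that are constant on each group form an invariant set. On it, write $(X_m,Z_m)$ for the state of $\mathcal C_m$ and $(\xi_m,\zeta_m)$ for that of $s_m$. The dynamics is the map $\Phi_\epsilon$ given by
$$\begin{aligned}
X_m^+&=(1-\hat\delta(Z_m))X_m+(1-X_m)\hat b(Z_m)\big((1-\epsilon)X_m+\epsilon\xi_{m'}\big),\\
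Z_m^+&=\epsilon X_m+(1-\epsilon)\big(Z_m+\tfrac12(1-Z_m)(\zeta_{m'}-Z_m)\big),\\
\xi_m^+&=(1-\hat\delta(\zeta_m))\xi_m+(1-\xi_m)\hat b(\zeta_m)X_m,\\
\zeta_m^+&=\tfrac12\xi_m+\tfrac12\big(\zeta_m+\epsilon(1-\zeta_m)(Z_m-\zeta_m)\big).
\end{aligned}$$

Put $\chi=1-\delta_{\min}/b\in(0,1)$. Let $\sigma\in(0,1)$ be the number whose odds $o$ solve $oH(o)=\chi$. The function $H$ is now strictly increasing. It equals one at $o_0=(b-\delta_{\min})/(\delta-b_{\min})$, and $o_0<\chi$ because $\delta-b_{\min}>b$. Hence $o>o_0$, that is, $\hat\delta(\sigma)>\hat b(\sigma)$.

The limiting map $\Phi_0$ has the fixed point
$$X_1=\chi,\qquad\xi_1=\zeta_1=Z_2=\sigma,\qquad X_2=\xi_2=\zeta_2=Z_1=0.$$
In the order $X_2,(\xi_2,\zeta_2),Z_1,X_1,(\xi_1,\zeta_1),Z_2$, its Jacobian is block triangular. The scalar blocks are
$$1-\hat\delta(\sigma)+\hat b(\sigma),\qquad\tfrac12,\qquad1-b+\delta_{\min},\qquad\tfrac12(1+\sigma),$$
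and all lie in $(0,1)$. The other two blocks are $\begin{bmatrix}\alpha&-\gamma\\1/2&1/2\end{bmatrix}$, where
$$\alpha=1-\hat\delta(\zeta_m)-\hat b(\zeta_m)X_m\in(-1,1),\qquad\gamma=(\delta-\delta_{\min})\xi_m+(1-\xi_m)(b-b_{\min})X_m\in[0,1).$$
They satisfy $\det<1$ and $|\operatorname{tr}|<1+\det$, so their eigenvalues lie in the open unit disc.

In a suitable norm, $\Phi_0$ is therefore a contraction of a small closed ball around this point. Since $\Phi_\epsilon\to\Phi_0$ in $C^1$, the same holds for $\Phi_\epsilon$ when $d$ is large. This map preserves $[0,1]^8$, so its fixed point lies in $[0,1]^8$. The fixed point tends to the one above as $d\to\infty$. In particular, it is endemic and has $X_1>X_2$.

It remains to consider perturbations supported on $\mathcal C_m$ whose infection and opinion parts each sum to zero. These complement the subspace just studied. On them, the Jacobian acts as $d-1$ copies of a $2\times2$ matrix. As $d\to\infty$, this matrix tends to a triangular one with diagonal $(1-b,\frac12)$ for $m=1$ and $(1-\hat\delta(\sigma),\frac12(1+\sigma))$ for $m=2$. Thus the equilibrium is locally stable in the full model. Exchanging the indices 1 and 2 gives a second one. ∎

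Part (i) covers every homogeneous model with $R_{\min}>1$, and also part of the regime $R_{\min}\le1<R_{\max}$. Part (iii) contradicts [1, Theorem 2] and shows that our bounds are optimal.

**Corollary 2.**

(i) For every $\Gamma_0>1$, some model has an endemic equilibrium that satisfies (3), (4), and $\Gamma<\Gamma_0$, together with two other endemic equilibria.

(ii) For every $\delta_{\min}\in(0,1)$ and $R\in(0,1-\delta_{\min})$, some homogeneous model with $R_{\min}=R$ has two locally stable endemic equilibria.

(iii) Some model with $n=4$ has two locally stable endemic equilibria.

*Proof.* (i) In Theorem 3(iii), take $b=b_{\min}=\frac13$, $\delta_{\min}=\frac13-t$, and $\delta=\frac23+t$, with small $t>0$. The consensus equilibrium has $\Gamma=(\delta-\delta_{\min})/b=1+6t$.

(ii) In Theorem 3(iii), take $b_{\min}=\min\{R,\delta_{\min}\}$, $\delta=1+b_{\min}-R$, and $b\in(\delta_{\min},1-R)$.

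(iii) Let $\delta_{\min}<b<\delta$. In the construction above, replace each group by a single community. Give it a self-loop of weight $(1-\epsilon)b$ and an edge from $s_{m'}$ of weight $\epsilon b$. Give its edge to $s_m$ weight $b$, set $\beta_{\min}=\epsilon b$, and keep the opinion equations of $\Phi_\epsilon$.

For $0<\epsilon\le1/2$, Assumption 1 holds. As $\epsilon\to0$, the map tends in $C^1$ to $\Phi_0$ with $b_{\min}=0$. The analysis of $\Phi_0$ and the contraction argument remain valid for that value. ∎

## IV. Examples with Sustained Oscillations

Even a unique endemic equilibrium satisfying (3) and (4) can be unstable. All parameter values below are exact, and no simulation is used.

**Example 1** ($R_{\min}>1$). Let $n=2$ and $\varepsilon=10^{-4}$. Set
$$\delta_{\min}=\beta_{\min}=\delta_2=\varepsilon,\qquad\delta_1=9898.5\,\varepsilon,\qquad B=\varepsilon\begin{bmatrix}6566&1\\179&1\end{bmatrix},$$
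$$\theta_1=\varepsilon,\qquad\theta_2=2\varepsilon,\qquad(1-\theta_1)w_{12}=6.5\,\varepsilon,\qquad(1-\theta_2)w_{21}=4\varepsilon.$$
The matrix defining $R_{\min}$ is positive and has a diagonal entry equal to one. Hence $R_{\min}>1$.

**Example 2** ($R_{\min}<1<R_{\max}$). Let $n=4$ and $\mathcal N_i=\{i+1\}$, with indices modulo 4. Set $\beta_{i,i+1}=\delta_i=1$ and $\delta_{\min}=\beta_{\min}=1-\theta_i=\varepsilon$, and fix any admissible $W$. This model is homogeneous, with $R_{\min}=\varepsilon$ and $R_{\max}=2-\varepsilon$.

**Theorem 4.** In Example 1, and in Example 2 for all sufficiently small $\varepsilon>0$, the endemic equilibrium is unique, satisfies (3) and (4), and is unstable. For Lebesgue-almost every initial state, $x(k)$ stays bounded away from zero and has no limit.

*Proof.* We first show that in both examples the Jacobian $J$ is invertible and $\rho(J)>1$.

In Example 1, take $x^*=(0.01,0.6)$ and $z^*=(0.4,0.5)$. In units of $\varepsilon$, the recovery rates $\hat\delta_i(z_i^*)$ are $3960$ and $1$, and the values $\lambda_i(z_i^*)$ are $40$ and $1.5$. The four equilibrium equations become
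$$3960(0.01)=0.99(40),\qquad0.6=0.4(1.5),\qquad0.39=6.5(0.6)(0.1),\qquad2(0.1)=4(0.5)(0.1),$$
and all of them hold. The equilibrium is unique by Proposition 1.

The left sides of (3) are $0.006626$ and $0.000239$, so (3) holds. Condition (4) holds because $\ell_1=-0.65\varepsilon/(1-\theta_1)$ and $\ell_2=0.4\varepsilon/(1-\theta_2)$.

In the order $(x_1,x_2,z_1,z_2)$, we have $J=I+\varepsilon M$ with
$$M=\begin{bmatrix}-99.4&0.99&-163.9685&0\\36&-2.1&0&-0.712\\1&0&-5.55&3.9\\0&2&2&-3.6\end{bmatrix}.$$
Since $\|\varepsilon M\|<1$, the matrix $J$ is invertible. The characteristic polynomial $s^4+\alpha_1s^3+\alpha_2s^2+\alpha_3s+\alpha_4$ of $M$ has
$$\alpha_1=110.65,\qquad\alpha_2=1279.3975,\qquad\alpha_3=3904.20425,\qquad\alpha_4=50410.793644.$$
Thus $\alpha_2\alpha_3<5\cdot10^6<\alpha_1\alpha_4$. This violates the Routh–Hurwitz condition $\alpha_1\alpha_2\alpha_3>\alpha_3^2+\alpha_1^2\alpha_4$. So $M$ has a nonzero eigenvalue $s$ with $\operatorname{Re}s\ge0$, and $|1+\varepsilon s|>1$.

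In Example 2, the consensus equilibrium satisfies (3) and (4), and it is unique by Theorem 3(ii). As $\varepsilon\to0$, the map tends to
$$x_i^+=(1-z_i)\big(x_i+(1-x_i)x_{i+1}\big),\qquad z_i^+=x_i.$$
The consensus value tends to $a=(3-\sqrt5)/2$, for which $(1-a)^2=a$. On the Fourier mode associated with a fourth root of unity $\omega$, the limiting Jacobian has characteristic equation
$$\mu^2-a(1+\omega)\mu+(1-a)=0.$$
None of these roots is zero.

For $\omega=\mathrm i$, let $\mu$ be a root with $|\mu|^2\ge1-a$. Taking imaginary parts in $\mu+(1-a)/\mu=a(1+\mathrm i)$ gives
$$\big(1-(1-a)/|\mu|^2\big)\operatorname{Im}\mu=a.$$
If $|\mu|\le1$, the first factor lies in $[0,a]$, which forces $\mu=\mathrm i$. This is not a root, so $|\mu|>1$. Invertibility and instability persist for small $\varepsilon$.

We now use a standard null-set argument, as in [14]. Suppose that a $C^1$ map has an invertible Jacobian of spectral radius greater than one at a fixed point. The center-stable manifold theorem [15, Theorem III.7] gives a neighborhood $U$ and a $C^1$ disc of positive codimension containing every point whose forward orbit stays in $U$.

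Every initial state whose trajectory converges to our equilibrium thus lies in an iterated preimage of such a disc. Since $\det D\Phi$ is a nonzero polynomial, $\Phi$ is a local diffeomorphism outside a null set, and preimages of null sets are null. These initial states therefore form a null set.

Finally, suppose that $x(k)$ converges along a trajectory in $\Xi$. Its limit lies in $(0,1)^n$, by Theorem 1 and the bound $x_i^+\le1-\delta_{\min}x_i$. Equation (1) is affine in $z_i$. Its slope is nonzero at the limit, because in both examples each community has some $\beta_{ij}>\beta_{\min}$. So $z(k)$ also converges, and the limit is the unique endemic equilibrium. This happens only for a null set of initial states. The lower bound on $x(k)$ is given by Theorem 1. ∎

## V. Conclusion

For the model of [1], the number $R_{\max}$ decides whether an endemic equilibrium exists. Conditions (3) and (4) do not ensure its stability, since they permit both bistability and sustained oscillations. Condition (3) together with $\Gamma\le1$ does ensure global stability, and the constant one is optimal. For homogeneous communities with $R_{\max}>1$, we obtained the optimal bound $R_{\min}\ge1-\delta_{\min}$ for global stability on all networks, and the exact condition $R_{\min}+R_{\max}\ge2-\delta_{\min}$ for uniqueness on all networks.

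We have not characterized stability for each individual network. In particular, between the two homogeneous thresholds the equilibrium is unique but may be unstable, as Example 2 shows. It also remains open whether the oscillating trajectories of Theorem 4 approach periodic orbits or invariant curves.
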